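# Existence of Strongly Consistent Kernel Regression Estimates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when a real characteristic of the conditional distribution of $Y$ given $X=x$ can be estimated consistently from independent and identically distributed data. The conditional distributions belong to a given Borel model, depend on $x$ in an arbitrary measurable way, and satisfy a given moment condition. The criterion is that, for every accuracy, the model splits into countably many parts on which the characteristic is stable under mixing and slight contamination. It is necessary and sufficient for dominated models, and for arbitrary models if estimates are required to be continuous in the responses. In both cases, if some estimate is weakly consistent for one non-atomic design, then a function of the Nadaraya-Watson conditional distribution is strongly consistent at almost every point for every design. For the regression function with given marginals and non-atomic design, an estimate consistent for all conditionally integrable responses exists only if $E|Y|<\infty$. With two conditionally independent responses per covariate value, conditional integrability suffices.

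**Keywords:** Kernel Regression Estimator; Strong Pointwise Consistency; Existence of Consistent Estimates; Moment Condition; Mixture

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed. Here $X$ has distribution $\mu$ on $R^d$, and $Y$ takes values in a complete separable metric space $\mathcal Y$. The weights of Nadaraya ([1]) and Watson ([2]) define the measure

$$\hat P_{n,x}=\frac{\sum_{i=1}^n K((X_i-x)/h)\,\delta_{Y_i}}{\sum_{i=1}^n K((X_i-x)/h)}, \tag{1.1}$$

which is taken to be zero if the denominator vanishes. For real $Y$, its mean is the usual kernel estimate of $m(x)=E(Y|X=x)$. We suppose that the Borel kernel $K$ satisfies

$$c_1H(|x|)\le K(x)\le c_2H(|x|),\qquad K(x)\ge c_3I(|x|\le r),\qquad \lim_{t\to\infty}t^dH(t)=0, \tag{1.2}$$

where $c_1,c_2,c_3,r>0$, the function $H$ is bounded and nonincreasing, and $|\cdot|$ is the Euclidean or the maximum norm. Such a kernel need not be integrable. For the bandwidth $h=h(n)$ we suppose that

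$$h\to0,\qquad nh^d/\log n\to\infty . \tag{1.3}$$

Stone ([3]) showed that $m$ can be estimated consistently whenever $E|Y|<\infty$. Strong consistency of the kernel estimate at $\mu$-almost every point was proved by Devroye ([4]) for bounded $Y$, and by Zhao and Fang ([5]) under a moment of order $p>1$. Greblicki, Krzyżak and Pawlak ([6]) introduced the kernels (1.2). Cui and Wei ([7]) treated these kernels under power and exponential moment conditions. See also Kozek, Leslie and Schuster ([8]). Algoet and Györfi ([9]) and Walk ([10]) reached $E|Y|<\infty$ with modified estimates. Conditional distributions and other functionals of them were studied by Stute ([11]), Owen ([12]), and Kozek and Pawlak ([13]).

These results give sufficient conditions for particular estimates. The aim stated in [7] is a general way of constructing strongly consistent kernel estimates, and we ask how far such a construction can go. For which targets and moment conditions does any consistent estimate exist? When one exists, can it be obtained from (1.1), with strong pointwise convergence? Without a covariate, the existence problem was treated by Le Cam and Schwartz ([14]) and, for tests, by Dembo and Peres ([15]). Their criteria are topological. We shall see that a covariate brings in convexity as well.

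A *model* is a family $\{P_\theta:\theta\in\Theta\}$ of distributions on $\mathcal Y$, where $\Theta$ is a standard Borel space and $\theta\mapsto P_\theta(A)$ is Borel for every Borel set $A$. Fix Borel functions $T:\Theta\to R$ and $w:\Theta\to[1,\infty)$. We assume that the conditional distribution of $Y$ given $X=x$ is $P_{\varphi(x)}$, for an unknown Borel function $\varphi:R^d\to\Theta$ with

$$E\,w(\varphi(X))<\infty . \tag{1.4}$$

Such a $\varphi$ is called *admissible*, and the target is $T(\varphi(x))$. For example, estimation of $m$ under $E|Y|^p<\infty$, $p\ge1$, corresponds to the model of all distributions with finite $p$th moment, with $T(\theta)=\int y\,dP_\theta$ and $w(\theta)=1+\int|y|^p\,dP_\theta$. The choice $w=1$ imposes no moment condition.

Write $Qg=\int g\,dQ$ and $\|Q\|=\sup_{g\in\mathcal G}|Qg|$. We consider two cases.

**Case A.** The model is dominated by a $\sigma$-finite measure $\lambda$. The space $\mathcal M$ consists of the distributions dominated by $\lambda$, and $\mathcal G$ of the Borel functions with $|g|\le1$. Thus $\|\cdot\|$ is the variation norm. An *estimate* $T_n(x)$ is any Borel function of $x$ and the first $n$ observations.

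**Case B.** The model is arbitrary. The space $\mathcal M$ consists of all distributions on $\mathcal Y$, and $\mathcal G$ of the functions with $|g|\le1$ and Lipschitz constant at most 1. Thus $\|\cdot\|$ metrizes weak convergence. An *estimate* must in addition be continuous in $(Y_1,\dots,Y_n)$ for fixed $x,X_1,\dots,X_n$.

An estimate is *weakly consistent* if $T_n(X)\to T(\varphi(X))$ in probability.

For a nonempty Borel set $S\subset\Theta$ and $\delta>0$, let $C(S,\delta)$ be the closure in $\mathcal M$ of the set of finite mixtures

$$\sum_j a_jP_{\theta_j},\qquad a_j\ge0,\quad \sum_ja_j=1,\quad \sum_{j:\,\theta_j\notin S}a_jw(\theta_j)\le\delta . \tag{1.5}$$

We call $S$ *$\varepsilon$-stable* if, for some $\delta>0$, any two values of $T$ on $\{\theta:P_\theta\in C(S,\delta)\}$ differ by at most $\varepsilon$. Our criterion is:

$$\text{for every }\varepsilon>0,\ \Theta\text{ is a countable union of }\varepsilon\text{-stable sets.} \tag{1.6}$$

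**Theorem 1.1** In each of Cases A and B the following statements are equivalent.

(i) For some non-atomic $\mu$ there is an estimate, which may depend on $\mu$, that is weakly consistent for every admissible $\varphi$.

(ii) Condition (1.6) holds.

(iii) For all $K$ and $h$ satisfying (1.2) and (1.3) there are maps $F_n$ such that $F_n(\hat P_{n,x})$ is an estimate and, for every $\mu$ and every admissible $\varphi$,

$$F_n(\hat P_{n,x})\to T(\varphi(x))\quad\text{a.s. for }\mu\text{-almost all }x . \tag{1.7}$$

So whatever can be estimated by some method, in the weak sense and for a single known non-atomic design, can be estimated from (1.1) in the strong pointwise sense for all designs. The bandwidth condition does not depend on the moment condition. In general $F_n$ is not the plug-in rule; it is constructed from the sets in (1.6).

The next theorem makes the criterion explicit for several kinds of model. We say that $T$ is *of the first class* if $T(\theta)=\lim_n f_n(P_\theta)$ for all $\theta$, where the $f_n$ are continuous on $\{P_\theta\}$. We call a model *rigid* if finite mixtures $\sum_ja_{kj}P_{\theta_{kj}}$ can converge to a member $P_\theta$, as $k\to\infty$, only when $\sum_ja_{kj}\|P_{\theta_{kj}}-P_\theta\|\to0$.

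**Theorem 1.2** The following hold in each of Cases A and B.

(a) If $T$ is a continuous function of $P_\theta$, then (1.6) holds. If (1.6) holds, then $T$ is of the first class.

(b) If $\mathcal Y$ is finite, $\Theta$ is the set of all distributions on $\mathcal Y$ and $w=1$, then (1.6) holds if and only if $T$ is continuous.

(c) For a rigid model, (1.6) holds if and only if $T$ is of the first class. The normal family $N(\theta,1)$ is rigid in Case A. Every family of products $Q\otimes Q$ is rigid in Case B.

(d) If $T(\theta)=f(P_\theta)\le w(\theta)$, where $f:\mathcal M\to[0,\infty]$ is convex and lower semicontinuous, then (1.6) holds.

For instance, $I(m(x)=1/2)$ cannot be estimated consistently from binary responses under a non-atomic design, although the corresponding problem without a covariate is solvable. With normal errors of known variance, $I(m(x)=0)$ has a strongly consistent kernel estimate for arbitrary measurable $m$. This fails when the variance function is unknown (Remark 2.1). Part (d) covers the Kullback-Leibler divergence of the conditional distribution from a fixed distribution, provided only that this divergence has finite expectation.

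The regression function is defined as soon as $E(|Y|\,|X)<\infty$ a.s. For this target we can decide every condition on the distribution of $Y$, whether or not it has the form (1.4).

**Theorem 1.3** Let $Y$ be real.

(a) Let $\mu$ be non-atomic and let $\nu$ be any distribution on $R$. A Borel estimate of $m$ that is weakly consistent for all pairs with marginals $\mu,\nu$ and $E(|Y|\,|X)<\infty$ a.s. exists if and only if $\int|y|\,d\nu<\infty$. This remains true if only pairs whose conditional distributions have bounded supports are considered.

(b) Suppose that two responses are observed at each $X_i$, conditionally independent and identically distributed given $X_i$. Form (1.1) from these pairs of responses, and assume (1.2) and (1.3). Then there are maps $F_n$ such that $F_n(\hat P_{n,x})\to m(x)$ a.s. for $\mu$-almost all $x$, for every distribution with $E(|Y|\,|X)<\infty$ a.s.

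Only the necessity in (a) is new. Tsir Cohen, Hanneke and Kontorovich ([16]) have a related negative result for unbounded responses. It concerns convergence of the expected loss and does not exclude convergence in probability.

The continuity requirement in Case B cannot simply be deleted. In the model of all distributions on $R$, the conditional probability that $Y$ is rational can be estimated by [6], but it is not of the first class. For undominated models and discontinuous estimates, therefore, (1.6) is only sufficient, and we give no characterization.

Several ingredients are classical. The sets (1.5) combine convex hulls, used in testing by Le Cam and Kraft (see [17]), with Huber's contamination neighborhoods ([18]). Choosing the first hypothesis of a list that is compatible with the data is the method of Cover ([19]) and of [15]. Removing randomization on a non-atomic space goes back to Dvoretzky, Wald and Wolfowitz ([20]), and a similar device was used for confidence intervals in regression by Barber ([21]). That pairs of responses reveal mixing was exploited by Johnson et al. ([22]).

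## 2. Proof of the Theorems

Below, $c$ and $c(x)$ are positive constants whose values may change, and "a.e. $x$" refers to $\mu$. In both cases $\mathcal M$ is a separable metric space of diameter at most 2. It contains all mixtures of the $P_\theta$, and $\theta\mapsto P_\theta$ is a Borel map into $\mathcal M$. In Case A the last fact holds because the variation norm can be computed on a countable generating algebra.

**Lemma 2.1** Assume (1.2), and let $f$ be $\mu$-integrable. For a.e. $x$,

$$\liminf_{h\to0}h^{-d}\int K\Big(\frac{z-x}h\Big)\mu(dz)>0,\qquad 
\lim_{h\to0}\frac{\int K((z-x)/h)f(z)\,\mu(dz)}{\int K((z-x)/h)\,\mu(dz)}=f(x).$$

The first assertion follows from the lower bound for the measure of small balls in [4]. The second is Lemma 1 of [6].

**Lemma 2.2** Let $C=C(S,\delta)$.

(a) There is a countable subset of $\mathcal G$ which contains, for each $P\in\mathcal M\setminus C$, a function $g$ with $Pg>\sup_{Q\in C}Qg$.

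(b) If $\rho$ is a distribution on $\Theta$ with $\int_{\Theta\setminus S}w\,d\rho<\delta$, then $\int P_\theta\,\rho(d\theta)\in C$.

**Proof.** (a) The set $C$ is nonempty, closed and convex. Let $P\in\mathcal M\setminus C$. In Case A, the Hahn-Banach theorem in $L_1(\lambda)$ gives a separating $g\in\mathcal G$.

In Case B, bounded Lipschitz functions generate the weak topology. Hence there are $g_1,\dots,g_k\in\mathcal G$ such that $(Pg_1,\dots,Pg_k)$ has positive distance from the convex set $\{(Qg_1,\dots,Qg_k):Q\in C\}$. Separation in $R^k$ and rescaling give $g$.

Thus the open sets $\{P:Pg>\sup_{Q\in C}Qg\}$ cover $\mathcal M\setminus C$. By separability, countably many of them suffice.

(b) Suppose that the mixture is not in $C$, and take $g$ as in (a). Draw $\theta_1,\theta_2,\dots$ independently from $\rho$. By the strong law, almost surely for large $k$,

$$\frac1k\sum_{j\le k}w(\theta_j)I(\theta_j\notin S)\le\delta,\qquad \frac1k\sum_{j\le k}P_{\theta_j}g>\sup_{Q\in C}Qg .$$

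The first inequality puts $k^{-1}\sum_{j\le k}P_{\theta_j}$ in $C$, which contradicts the second. ∎

Given a sequence $g_1,g_2,\dots$ in $\mathcal G$, put

$$|Q|_*=\sum_{j\ge1}2^{-j}|Qg_j|,\qquad \varepsilon_n=\Big(\frac{\log(n+1)}{nh^d}\Big)^{1/3},\qquad 
\bar P_{n,x}=\frac{\int K((z-x)/h)P_{\varphi(z)}\,\mu(dz)}{\int K((z-x)/h)\,\mu(dz)} .$$

Then $|Q|_*\le\|Q\|$, and $\varepsilon_n\to0$ under (1.3).

**Lemma 2.3** Assume (1.2) and (1.3). For a.e. $x$ we have $|\bar P_{n,x}-P_{\varphi(x)}|_*\to0$, and almost surely

$$|\hat P_{n,x}-\bar P_{n,x}|_*\le\varepsilon_n\quad\text{for all large }n .$$

**Proof.** For the first assertion apply Lemma 2.1 to the functions $z\mapsto P_{\varphi(z)}g_j$.

Write $K_i=K((X_i-x)/h)$ and $L_n=nEK_1$. By Lemma 2.1, $L_n\ge c(x)nh^d$ for a.e. $x$ and large $n$. If $|g|\le1$, the variables $Z_i=K_ig(Y_i)$ satisfy $|Z_i|\le c$ and $EZ_i^2\le cEK_1$. Bernstein's inequality gives, for large $n$ and uniformly in $g$,

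$$P\Big(\Big|\sum_{i\le n}(Z_i-EZ_i)\Big|>\frac{\varepsilon_nL_n}8\Big)\le2e^{-c\varepsilon_n^2L_n}\le 2e^{-c(x)\log(n+1)/\varepsilon_n}\le n^{-3}.$$

Apply this to $g=1,g_1,\dots,g_n$ and use the Borel-Cantelli lemma. Almost surely, for large $n$ and all $j\le n$,

$$|\hat P_{n,x}g_j-\bar P_{n,x}g_j|\le\frac{\varepsilon_n/4}{1-\varepsilon_n/8}\le\frac{\varepsilon_n}2 .$$

The terms with $j>n$ contribute at most $2^{1-n}$ to $|\hat P_{n,x}-\bar P_{n,x}|_*$. This is less than $\varepsilon_n/2$ for large $n$. ∎

For the next lemma fix an estimate and a continuous function $\psi:R\to[0,1]$. For a Borel map $\kappa:R^d\to\mathcal M$ put

$$p_n(\kappa)=E\,\psi(T_n(X)), \tag{2.1}$$

where the sample has design distribution $\mu$ and conditional distributions $\kappa(X_i)$. We write $p_n(\varphi)$ when $\kappa=P_{\varphi(\cdot)}$.

**Lemma 2.4** Let $n$ be fixed.

(a) The functional $p_n$ is continuous with respect to the distance $\int\|\kappa-\kappa'\|\,d\mu$.

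(b) Let $\mu$ be non-atomic and let $\{B_j\}$ be a finite Borel partition of $R^d$. Suppose that $\kappa$ equals a finite mixture $\sum_la_{jl}P_{\theta_{jl}}$ on $B_j$. For every $\eta>0$, each $B_j$ can be split into Borel sets $B_{jl}$ with $\mu(B_{jl})=a_{jl}\mu(B_j)$ so that the function $\varphi$ equal to $\theta_{jl}$ on $B_{jl}$ satisfies $|p_n(\varphi)-p_n(\kappa)|<\eta$.

**Proof.** (a) Let $\int\|\kappa_k-\kappa\|\,d\mu\to0$. Every subsequence has a further subsequence along which $\kappa_k(x)\to\kappa(x)$ for a.e. $x$. Along it, for almost all $(x_1,\dots,x_n)$,

$$\kappa_k(x_1)\otimes\dots\otimes\kappa_k(x_n)\to\kappa(x_1)\otimes\dots\otimes\kappa(x_n),$$

in variation in Case A and weakly in Case B. As a function of the responses, $\psi(T_n(x))$ is bounded, and in Case B it is continuous. So its integrals converge. Dominated convergence in $(x,x_1,\dots,x_n)$ proves (a).

(b) Null cells may be split arbitrarily. On each other cell $B_j$, the normalized restriction of $\mu$ is non-atomic. It therefore carries independent random variables $\xi_1,\xi_2,\dots$, each equal to $l$ with probability $a_{jl}$. Let $f^k_{jl}$ be the indicator of $\{x\in B_j:\xi_k(x)=l\}$, and let $\varphi_k=\theta_{jl}$ on this set.

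For fixed $j,l$, the functions $f^k_{jl}-a_{jl}I_{B_j}$, $k\ge1$, are bounded and orthogonal. Hence they tend weakly to zero in $L_2(\mu)$. Since product functions span a dense subspace of $L_2(\mu^n)$, it follows that

$$\prod_{i=1}^nf^k_{j_il_i}(x_i)\to\prod_{i=1}^na_{j_il_i}I_{B_{j_i}}(x_i)\quad\text{weakly in }L_2(\mu^n). \tag{2.2}$$

For a string $\alpha=((j_1,l_1),\dots,(j_n,l_n))$, let $\Psi_\alpha(x_1,\dots,x_n)$ be the expectation of $\psi(T_n(X))$ when the covariates are $x_1,\dots,x_n$ and the responses are independent with distributions $P_{\theta_{j_il_i}}$. Then

$$p_n(\varphi_k)=\sum_\alpha\int\Psi_\alpha\prod_{i=1}^nf^k_{j_il_i}(x_i)\,d\mu^n .$$

The sum is finite, so (2.2) gives $p_n(\varphi_k)\to p_n(\kappa)$. ∎

**Proof of Theorem 1.1.** Statement (iii) implies (i) by Fubini's theorem.

*(ii) implies (iii).* For each $k\ge1$ write $\Theta=\bigcup_{i\ge1}S_{ki}$, where $S_{ki}$ is $2^{-k}$-stable with constant $\delta_{ki}$. Put $C_{ki}=C(S_{ki},\delta_{ki})$, and let $t_{ki}$ be a value of $T$ on $S_{ki}$. Since $P_\theta\in C_{ki}$ for $\theta\in S_{ki}$,

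$$P_\theta\in C_{ki}\quad\text{implies}\quad|T(\theta)-t_{ki}|\le2^{-k}. \tag{2.3}$$

Define $|\cdot|_*$ by a sequence containing the functions supplied by Lemma 2.2(a) for all the $C_{ki}$. For a finite measure $Q$ put

$$D_{ki}(Q)=\inf\{|Q-Q'|_*:Q'\in C_{ki}\}.$$

The function $D_{ki}$ is Lipschitz for $|\cdot|_*$, and $D_{ki}(P)>0$ for every $P\in\mathcal M\setminus C_{ki}$. Define

$$b_{nki}=\min\{1,(2-D_{ki}/\varepsilon_n)^+\},\qquad u_{nk}=\sum_{i=1}^nt_{ki}\,b_{nki}\prod_{l<i}(1-b_{nkl}).$$

Put $v_{n1}=u_{n1}$. Recursively, let $v_{n,k+1}$ be the point of $[v_{nk}-2^{1-k},v_{nk}+2^{1-k}]$ nearest to $u_{n,k+1}$. Finally let $F_n=v_{nn}$.

Each $F_n$ is continuous for $|\cdot|_*$. Hence $F_n(\hat P_{n,x})$ is a Borel function of $x$ and the data, and in Case B it is continuous in the responses.

We claim that $F_n(Q_n)\to T(\theta)$ whenever

$$\begin{gathered}|Q_n-P_\theta|_*\to0,\quad\text{and}\\ \text{for each }k\text{ there is an }i\text{ with }D_{ki}(Q_n)\le\varepsilon_n\text{ for all large }n .\end{gathered} \tag{2.4}$$

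Fix $k$ and the corresponding $i$. For large $n$ we have $b_{nki}(Q_n)=1$, so $u_{nk}(Q_n)$ is a convex combination of $t_{k1},\dots,t_{ki}$. If $l\le i$ and $P_\theta\notin C_{kl}$, then $D_{kl}(Q_n)\to D_{kl}(P_\theta)>0$, and $t_{kl}$ eventually has weight zero. By (2.3),

$$|u_{nk}(Q_n)-T(\theta)|\le2^{-k}\quad\text{for all large }n .$$

As $2^{-k}+2^{-k-1}<2^{1-k}$, induction on $k$ shows that $v_{nk}(Q_n)=u_{nk}(Q_n)$ for all large $n$. Also $|F_n-v_{nk}|\le2^{2-k}$ for $n\ge k$. Thus $\limsup_n|F_n(Q_n)-T(\theta)|\le5\cdot2^{-k}$ for every $k$, which proves the claim.

Now let $\mu$ be arbitrary and $\varphi$ admissible. By (1.4), Lemma 2.1 applies to the countably many functions $w(\varphi(z))I(\varphi(z)\notin S_{ki})$. So for a.e. $x$, and all $k,i$ with $\varphi(x)\in S_{ki}$,

$$\frac{\int K((z-x)/h)\,w(\varphi(z))I(\varphi(z)\notin S_{ki})\,\mu(dz)}{\int K((z-x)/h)\,\mu(dz)}\to0 .$$

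Lemma 2.2(b) then gives $\bar P_{n,x}\in C_{ki}$ for all large $n$. By Lemma 2.3, for a.e. $x$ condition (2.4) holds almost surely with $Q_n=\hat P_{n,x}$ and $\theta=\varphi(x)$. This proves (1.7).

*(i) implies (ii).* Let $T_n$ be weakly consistent for a non-atomic $\mu$ and all admissible $\varphi$. Suppose that (1.6) fails for some $\varepsilon>0$.

*Step 1: a set with no stable open part.* A Borel map from a Polish space to a second countable space becomes continuous in a finer Polish topology with the same Borel sets ([23], Theorem 13.11). So $\Theta$ has a complete separable metric, generating its Borel sets, for which $P_\theta$, $T$ and $w$ are continuous. Add

$$\|P_\theta-P_{\theta'}\|+|T(\theta)-T(\theta')|+|w(\theta)-w(\theta')|$$

to this metric. The result is an equivalent complete metric $\varrho$ for which all three maps have Lipschitz constant at most 1.

As in the Cantor-Bendixson argument, let $O$ be the union of all open sets that can be covered by countably many $\varepsilon$-stable sets. By separability $O$ has such a cover itself. Hence $Z=\Theta\setminus O$ is nonempty. Moreover,

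$$\text{no nonempty set }V\cap Z\text{ with }V\text{ open is }\varepsilon\text{-stable.} \tag{2.5}$$

Indeed, otherwise $V\subset(V\cap Z)\cup O$ would have a countable cover by $\varepsilon$-stable sets, so that $V\subset O$.

Fix $\theta_0\in Z$ and put $t_0=T(\theta_0)$. In (2.1) choose $\psi$ with $\psi(t)=0$ for $|t-t_0|\le\varepsilon/4$ and $\psi(t)=1$ for $|t-t_0|\ge\varepsilon/2$. By consistency, every admissible $\varphi$ satisfies

$$p_n(\varphi)\to\int\psi(T(\varphi))\,d\mu . \tag{2.6}$$

*Step 2: a small change that misleads the estimate.* Call a Borel function *simple* if it has finitely many values. Simple functions are admissible. Let $\varphi$ be simple, let $A$ be a Borel set with $\varphi(A)\subset Z$ and $\mu(A)>1/2$, and let $\eta>0$. We show that, for arbitrarily large $n$, there are a simple $\varphi'$ and a Borel set $A'\subset A$ such that

$$\varphi'=\varphi\text{ off }A,\qquad \varphi'(A')\subset Z,\qquad \varrho(\varphi',\varphi)<\eta\text{ on }A', \tag{2.7}$$

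$$\int_{A\setminus A'}w(\varphi')\,d\mu\le\eta,\qquad p_n(\varphi')>1/2 . \tag{2.8}$$

Split $A$ into finitely many sets $B_j$ on which $\varphi$ has a constant value $\theta_j$. Put $U_j=\{\theta\in Z:\varrho(\theta,\theta_j)<\eta\}$. By (2.5), $T$ has two values more than $\varepsilon$ apart on $\{\theta:P_\theta\in C(U_j,\eta)\}$. Hence there is a $\theta_j^*$ with

$$P_{\theta_j^*}\in C(U_j,\eta),\qquad|T(\theta_j^*)-t_0|>\varepsilon/2 .$$

Let $\varphi^*=\theta_j^*$ on $B_j$ and $\varphi^*=\varphi$ off $A$. By (2.6), $\lim_n p_n(\varphi^*)\ge\mu(A)>1/2$. Fix any large $n$ with $p_n(\varphi^*)>1/2$.

By the definition of $C(U_j,\eta)$ and Lemma 2.4(a), the inequality $p_n>1/2$ survives when each $P_{\theta_j^*}$ is replaced by a sufficiently close finite mixture $\sum_la_{jl}P_{\theta_{jl}}$ with

$$\sum_{l:\,\theta_{jl}\notin U_j}a_{jl}w(\theta_{jl})\le\eta .$$

Apply Lemma 2.4(b), using one-point mixtures off $A$. We obtain sets $B_{jl}$ of measure $a_{jl}\mu(B_j)$ and a simple $\varphi'$, equal to $\theta_{jl}$ on $B_{jl}$ and to $\varphi$ off $A$, with $p_n(\varphi')>1/2$. Let $A'$ be the union of those $B_{jl}$ for which $\theta_{jl}\in U_j$. Then (2.7) and (2.8) hold. Since $w\ge1$, they imply

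$$\mu(A\setminus A')\le\eta,\qquad\int\|P_{\varphi'}-P_\varphi\|\,d\mu\le3\eta . \tag{2.9}$$

*Step 3: iteration.* Start with $\varphi_0\equiv\theta_0$, $A_0=R^d$, $n_0=0$ and $\eta_0=\min(\varepsilon,1)/8$. Apply Step 2 to $\varphi_s,A_s,\eta_s$ to obtain $\varphi_{s+1}$, $A_{s+1}$ and $n_{s+1}>n_s$. Then use Lemma 2.4(a) to choose $0<\eta_{s+1}\le\eta_s/2$ such that

$$\int\|\kappa-P_{\varphi_{s+1}}\|\,d\mu\le6\eta_{s+1}\quad\text{implies}\quad p_{n_{s+1}}(\kappa)>1/2 . \tag{2.10}$$

The construction can be continued, because (2.9) gives $\mu(A_s)\ge1-2\eta_0\ge3/4$.

On $A_\infty=\bigcap_sA_s$ the sequence $\varphi_s(x)$ is Cauchy. On $A_s\setminus A_{s+1}$ it is constant from the index $s+1$ on. So it converges everywhere to a Borel function $\varphi_\infty$, and $\varrho(\varphi_\infty,\theta_0)\le2\eta_0$ on $A_\infty$. By (2.8),

$$\int w(\varphi_\infty)\,d\mu\le w(\theta_0)+2\eta_0+\sum_s\eta_s<\infty ,$$

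so $\varphi_\infty$ is admissible. On $A_\infty$ we have $|T(\varphi_\infty)-t_0|\le\varepsilon/4$, and $\mu(A_\infty)\ge3/4$. Hence (2.6) gives $\lim_n p_n(\varphi_\infty)\le1/4$.

On the other hand, (2.9) gives $\int\|P_{\varphi_\infty}-P_{\varphi_s}\|\,d\mu\le6\eta_s$. By (2.10), $p_{n_s}(\varphi_\infty)>1/2$ for all $s\ge1$. This contradiction proves the theorem. ∎

**Proof of Theorem 1.2.** We use the following consequence of (1.5) and $w\ge1$, valid for $P\in\mathcal M$:

$$\|P_\theta-P\|\le\delta\text{ on }S\quad\text{implies}\quad\|Q-P\|\le3\delta\text{ for all }Q\in C(S,\delta). \tag{2.11}$$

(a) Suppose that $T$ is a continuous function of $P_\theta$. For each member $P$ of the model, choose $\delta>0$ so that the values of $T$ on $\{\theta:\|P_\theta-P\|\le3\delta\}$ differ by at most $\varepsilon$. By (2.11), the set $\{\theta:\|P_\theta-P\|<\delta\}$ is $\varepsilon$-stable. By separability, countably many such sets cover $\Theta$.

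If (1.6) holds, the constant sequence $Q_n=P_\theta$ satisfies (2.4). Thus $F_n(P_\theta)\to T(\theta)$, and the $F_n$ are continuous.

(b) Sufficiency follows from (a). Conversely, let $P$ belong to an $\varepsilon$-stable set $S$, with constant $\delta<1$. Every distribution $Q\ge(1-\delta)P$ has the form $(1-\delta)P+\delta P'$, and so lies in $C(S,\delta)$. On a finite space these $Q$ form a neighborhood of $P$. Hence $|T(Q)-T(P)|\le\varepsilon$ near $P$.

(c) Necessity follows from (a). Conversely, let $f_n(P_\theta)\to T(\theta)$ with $f_n$ continuous. The sets

$$S=\{\theta:|f_n(P_\theta)-t|\le\varepsilon/2\text{ for all }n\ge n_0\},$$

with $t$ rational and $n_0\ge1$, cover $\Theta$. On such a set $|T-t|\le\varepsilon/2$.

Let $S$ be nonempty and $P_\theta\in C(S,1/2)$. Then $P_\theta$ is a limit of finite mixtures which give weight at least $1/2$ to $S$. By rigidity there are $\theta_k\in S$ with $P_{\theta_k}\to P_\theta$. Continuity of the $f_n$ gives $\theta\in S$. Thus $S$ is $\varepsilon$-stable.

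It remains to check the two examples. If $\rho_k*N(0,1)\to N(\theta,1)$, division of characteristic functions shows that $\rho_k\to\delta_\theta$ weakly. The function $a\mapsto\|N(a,1)-N(\theta,1)\|$ is bounded and continuous, so the normal family is rigid.

If $\int Q\otimes Q\,\rho_k(dQ)\to P\otimes P$ weakly, take a bounded continuous $g$ and put $g_0=g-Pg$. Then

$$\int(Qg-Pg)^2\rho_k(dQ)=\int(Q\otimes Q)(g_0\otimes g_0)\,\rho_k(dQ)\to(Pg_0)^2=0 .$$

So the $\rho_k$-measure of every weak neighborhood of $P$ tends to 1. Rigidity follows because $Q\mapsto Q\otimes Q$ is weakly continuous.

(d) Fix a countable dense set $\mathcal M_0\subset\mathcal M$. Given $\theta_0$, choose a rational $t$ with $t<T(\theta_0)\le t+\varepsilon/2$. By lower semicontinuity there are a rational $\delta\in(0,\varepsilon/2]$ and $P\in\mathcal M_0$ such that $\|P_{\theta_0}-P\|\le\delta$, and $f>t$ on the closed ball of radius $3\delta$ about $P$. The set

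$$S=\{\theta:\|P_\theta-P\|\le\delta,\ T(\theta)\le t+\varepsilon/2\}$$

contains $\theta_0$. By convexity and $0\le T\le w$, every mixture (1.5) satisfies $f\le t+\varepsilon/2+\delta\le t+\varepsilon$. Lower semicontinuity extends this bound to $C(S,\delta)$. By (2.11), also $f>t$ on $C(S,\delta)$. So $S$ is $\varepsilon$-stable. There are only countably many triples $(t,\delta,P)$. ∎

**Proof of Theorem 1.3.** (a) If $\int|y|\,d\nu<\infty$, the mean of (1.1) converges to $m(x)$ in probability for a.e. $x$, by [6].

Suppose that $\int|y|\,d\nu=\infty$. Changing signs if necessary, assume $\int y^+d\nu=\infty$. Suppose that $m_n$ is weakly consistent for all pairs with marginals $\mu,\nu$ whose conditional distributions have bounded supports.

Let $G$ be the quantile function of $\nu$. Let $\Sigma$ be the set of Borel maps $\sigma:R^d\to(0,1)$ for which $\sigma(X)$ is uniform. It is nonempty because $\mu$ is non-atomic. For $\sigma\in\Sigma$ take $Y=G(\sigma(X))$, and put

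$$q_n(\sigma)=P\{m_n(X)>G(\sigma(X))+1\}.$$

Consistency, and coupling through the same covariates, give

$$q_n(\sigma)\to0,\qquad|q_n(\sigma)-q_n(\sigma')|\le(n+1)\,\mu(\sigma\ne\sigma'). \tag{2.12}$$

We claim that for $\sigma\in\Sigma$ and $\eta>0$ there are, for arbitrarily large $n$, maps $\sigma'\in\Sigma$ with $\mu(\sigma'\ne\sigma)\le\eta$ and $q_n(\sigma')>1/2$.

Choose an integer $k$ with $2/(k+1)\le\min(\eta,1/8)$ and $\nu((k,\infty))\le1/8$. The integral of $G$ diverges at 1. So there is a compact interval $J\subset(0,1)$ of length $1/(k+1)$ on which the average of $G$ is at least $3k$. By a measure preserving Borel isomorphism, identify $(0,1)$ with $\{0,\dots,k\}\times[0,1)$ in such a way that $J$ becomes $\{0\}\times[0,1)$.

Consider the following random transition:

- A point $(0,z)$ moves to $(j,z)$, with $j$ uniform on $\{1,\dots,k\}$.
- A point $(j,z)$ with $j\ge1$ stays with probability $1-1/k$, and otherwise moves to a uniform point of $J$.

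This transition preserves the uniform distribution. Let $U$ be the result of applying it to $\sigma(X)$, and put $Y^*=G(U)$. Then $Y^*$ has distribution $\nu$, and its conditional distributions have bounded supports. If $\sigma(x)\notin J$ and $G(\sigma(x))\le k$, then

$$E(Y^*|X=x)\ge(1-1/k)G(\sigma(x))+3\ge G(\sigma(x))+2 .$$

These $x$ form a set of measure greater than $3/4$. Hence, for samples from $(X,Y^*)$ and all large $n$,

$$P\{m_n(X)>G(\sigma(X))+1\}>3/4 . \tag{2.13}$$

Fix such an $n$. We now replace the transition by a map. Split $[0,1)$ into $M$ equal cells and write $z=(l,u)$, where $l$ is the index of the cell and $u\in[0,1)$ is the relative position in it. Take independently a uniform permutation $\pi$ of $\{1,\dots,M\}$, indices $j_1,\dots,j_M$ uniform on $\{1,\dots,k\}$, and shifts $V_1,\dots,V_M$ uniform on $[0,1)$. Define

$$\tau(0,l,u)=(j_l,l,u),\qquad\tau(j_l,l,u)=(0,\pi(l),u+V_l\bmod1),$$

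and let $\tau$ fix all other points. Every realization of $\tau$ preserves the uniform distribution and moves a set of measure $2/(k+1)$.

With probability at least $1-n^2/M$, the points $\sigma(X_1),\dots,\sigma(X_n)$ have distinct cell indices. Given such points, their images under the random map $\tau$ are distributed as independent transitions, except that the cells of arrival in $J$ are drawn without replacement. This exception changes probabilities by at most $n^2/M$.

For large $M$, therefore, (2.13) also holds with the responses $G(\tau(\sigma(X_i)))$, on average over $\tau$. Hence it holds for some realization of $\tau$. For this realization, $\sigma'=\tau\circ\sigma$ satisfies $\mu(\sigma'\neq\sigma)\le\eta$ and $q_n(\sigma')>3/4-1/8$. The claim is proved.

By the claim there are $\sigma_s\in\Sigma$ and $n_1<n_2<\cdots$ with

$$q_{n_s}(\sigma_s)>1/2,\qquad\mu(\sigma_{s+1}\ne\sigma_s)\le2^{-s-2}/(n_s+1).$$

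By the Borel-Cantelli lemma, $\sigma_s(x)$ is eventually constant for a.e. $x$. The limit $\sigma_\infty$, defined arbitrarily on the null set, belongs to $\Sigma$ and satisfies $\mu(\sigma_\infty\ne\sigma_s)\le1/(4(n_s+1))$. The inequality in (2.12) gives $q_{n_s}(\sigma_\infty)>1/4$ for all $s$. This contradicts $q_n(\sigma_\infty)\to0$.

(b) Use Case B with $\mathcal Y=R^2$ and $w=1$. Let $\Theta$ be the Borel set of distributions on $R$ with finite mean, let $P_\theta=\theta\otimes\theta$, and let $T(\theta)$ be the mean of $\theta$. Then

$$T(\theta)=\lim_{n\to\infty}\int\max(-n,\min(y_1,n))\,P_\theta(dy_1,dy_2),$$

so $T$ is of the first class. The assertion follows from Theorem 1.2(c) and Theorem 1.1. ∎

**Remark 2.1** Consider, in Case A, the model of all $N(a,s^2)$ with $s>0$, together with $T=I(a=0)$ and $w=1$. For $s>1$ the ratio of the densities of $N(a,s^2)$ and $N(0,1)$ is at least

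$$s^{-1}\exp\{-a^2/(2(s^2-1))\}.$$

Given $0<\delta<1$, this exceeds $1-\delta$ for suitable $s>1$ and $a\ne0$. Then $N(a,s^2)=(1-\delta)N(0,1)+\delta Q$, where $Q$ has a density and is therefore a limit in variation of finite normal mixtures. So $N(a,s^2)\in C(S,\delta)$ for every $S$ containing the parameter $(0,1)$. Condition (1.6) fails, and no estimate of $I(m(x)=0)$ is weakly consistent throughout this model under a non-atomic design.

**Remark 2.2** Condition (1.6) cannot be reduced to the first class property together with stability of single points. In Case B, let $P_{a,b}$ be uniform on $[a,b]$ for $a\le b$, with $T=I(a=b)$ and $w=1$. The point masses form a closed set, so $T$ is of the first class. Every single point is $\varepsilon$-stable: for $a<b$ this follows from (2.11), and for $a=b$ every member of $C(\{(a,a)\},1/2)$ has an atom at $a$. However, by Baire's theorem, any countable cover of $\Theta$ has a member $S$ that contains $(a,a)$ for a set of $a$ dense in some interval. The uniform distribution on that interval lies in $C(S,\delta)$ for every $\delta$. Hence (1.6) fails.
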